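# Optimal Point Allocations for Random Terminals: from the Matching Logarithm to Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We transport $N$ random sources in a square to $N$ random sinks at quadratic cost, with the help of an optimal common measure of $n$ atoms. For $n=o(N)$ the cost is asymptotic to $\frac1\pi\log\min\{\sqrt N,N/n\}$. At the threshold $n\sim c\sqrt N$, the saving due to the atoms converges in law to the value of a branched transport problem driven by white noise.

## 1. Introduction

Adding the same measure to both marginals can lower a Wasserstein distance, because its atoms serve as relays. Wolansky [W] found that optimally placed relays organize themselves into a branched network. We recall his result for the quadratic cost.

Consider sources $x_i$ and sinks $y_i$ of unit mass in $Q=[0,1]^2$, and put
$$\lambda^+=\sum_1^N\delta_{x_i},\qquad \lambda^-=\sum_1^N\delta_{y_i},\qquad \lambda=\lambda^+-\lambda^- .$$
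Let $\mathcal B^{+,n}$ be the set of positive measures with at most $n$ atoms and no diffuse part, and let
$$\mathcal E_n:=\inf_{\mu\in\mathcal B^{+,n}}W_2^2(\mu+\lambda^+,\mu+\lambda^-).$$
In particular $\mathcal E_0$ is the minimum of $\sum|x_i-y_{\tau(i)}|^2$ over permutations $\tau$.

**Definition 1.1.** A *weighted graph* $T$ is a finite family of oriented segments $e$ with weights $m_e\ge0$. Its divergence $\sigma_T$ and its cost are given by
$$\int u\,d\sigma_T=-\sum_e\int_e m_e\,\partial_su\,ds,\qquad \mathcal M(T)=\sum_e\int_e m_e^{1/2}\,ds. \tag{1.1}$$
The network cost of Xia [X] is $\widehat W(\lambda)=\inf\{\mathcal M(T):\sigma_T=\lambda\}$.

**Theorem 1.1** ([W]). *For fixed $\lambda^\pm$, $\ n\,\mathcal E_n\to\widehat W(\lambda)^2$ as $n\to\infty$.*

There the relays vastly outnumber the terminals. We ask what they achieve when they are scarce and the terminals are typical. From now on $x_i,y_i$ are independent and uniform in $Q$, and $\mu$ is chosen after they have been seen.

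A typical source has a sink within distance of order $N^{-1/2}$. Nevertheless $\mathcal E_0$ is of order $\log N$ [AKT]. The constant was predicted in [CLPS] and established by Ambrosio, Stra and Trevisan.

**Theorem 1.2** ([AST]). *$\mathbb E\,\mathcal E_0/\log N\to1/2\pi$ as $N\to\infty$.*

How many relays are needed to affect this logarithm, and how many to remove it? Since $\widehat W(\lambda)$ is at least of order $\sqrt N$, extrapolating Theorem 1.1 would suggest that nothing is gained before $n\approx N/\log N$. We show that the gain starts at $n\approx\sqrt N$, and we compute the cost for every $n=o(N)$.

Recent work on planar matching treats other exponents [AGGT], fluctuations [FM] and finer approximations of the cost [Xu], all without relays. Finite relay trees with quadratic cost are studied in [BRT]. Our limit problem resembles the reinforcement of a membrane by wires [ABGO], with the cost $\mathcal M$ governing the wires. We know of no earlier asymptotics of $\mathcal E_n$ for random terminals with $n\to\infty$ and $n=o(N)$.

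## 2. Main results

**Theorem 2.1.** *Let $n=n(N)=o(N)$ and $L=\min\{\sqrt N,N/n\}$. Then*
$$\frac{\mathcal E_n}{\log L}\to\frac1\pi\quad\text{in }L^1(\mathbb P).$$

**Remark 2.1.** Thus $N^{1/2}$ relays leave the leading term unchanged, and $N^{3/4}$ relays halve it. The construction in the proof also shows that $\mathbb E\,\mathcal E_n$ is bounded when $\liminf n/N>0$. By the theorem, this condition is necessary.

At the threshold the relays form a macroscopic network, which collects and releases mass along its edges.

**Definition 2.1.** A *leaky network* $T$ is a finite family of oriented segments $e\subset Q$, each with an affine weight function $m_e\geq0$, such that the measure $\sigma_T$ in (1.1) has no atoms. For $\phi\in C(Q)$ and $c>0$ set
$$\mathcal G_c(\phi):=\sup_{T\text{ leaky}}\Big\{2\int\phi\,d\sigma_T-\|\sigma_T\|_{-1}^2-\frac1c\,\mathcal M(T)^2\Big\}, \tag{2.1}$$
where $\|\sigma\|_{-1}=\sup\{\langle\sigma,u\rangle: u\in C^1(Q),\ \|\nabla u\|_{L^2(Q)}\le1\}$.

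Let $\chi_k$, $k\in\mathbb N_0^2$, be the $L^2$-normalized functions $\cos(\pi k_1x_1)\cos(\pi k_2x_2)$. With independent standard Gaussians $g_k$, put
$$\Phi=\sqrt2\sum_{k\ne0}\frac{g_k\chi_k}{\pi^2|k|^2}.$$
This continuous random function solves the Neumann problem whose right side is $\sqrt2$ times a white noise of mean zero.

**Theorem 2.2.** *If $n/\sqrt N\to c\in(0,\infty)$, then*
$$\mathcal E_0-\mathcal E_n\to\mathcal G_c(\Phi)\quad\text{in law},$$
*and $0<\mathcal G_c(\Phi)<\infty$ almost surely. If $n/\sqrt N$ tends to $0$ or to $\infty$, then $\mathcal E_0-\mathcal E_n$ tends in probability to $0$ or to $\infty$, respectively.*

**Remark 2.2.** Formally, (2.1) minimizes $\|\xi-\sigma\|_{-1}^2+\widehat W(\sigma)^2/c$ for the noise $\xi=-\Delta\Phi$, after the infinite quantity $\|\xi\|_{-1}^2$ is removed. The part $\sigma$ of the noise is carried by the relays as in Theorem 1.1. The rest is carried by the matching as in Theorem 1.2.

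## 3. Auxiliary results

Throughout, $N$ is large and $\epsilon=N^{-1/2}$. The letter $C$ denotes a constant and $\Lambda$ a quantity bounded by a fixed power of $\log N$. Both may change from line to line. "W.h.p." means with probability tending to one.

We write $\mathcal L$ for Lebesgue measure on $Q$, $|U|$ for area, and $U^r$ for the closed $r$-neighbourhood of $U$. For $\nu$ of total mass zero, $\|\nu\|_{KR}=\sup\{\int u\,d\nu:\operatorname{Lip}u\le1\}$. Smoothness and mollification on $Q$ refer to the periodic extension obtained by reflecting in its sides.

Let $P_K$ be the projection onto the span of the $\chi_k$ with $k_1,k_2\le K$. Jackson's theorem and the bound on Lebesgue constants give
$$\operatorname{Lip}(P_Ku)+K\|u-P_Ku\|_\infty\le C\log^2(K+2)\operatorname{Lip}u. \tag{3.1}$$
Differentiating a trigonometric polynomial of degree $K$ multiplies its sup norm by at most $CK$. In particular, that norm is comparable to the maximum over a grid of $CK^2$ points.

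For bounded $\kappa$ and $t\ge1$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\epsilon\int\kappa\,d\lambda\Big|>C\big(\sqrt t\,\|\kappa\|_2+t\epsilon\|\kappa\|_\infty\big)\Big)\le2e^{-t}. \tag{3.2}$$
Finally, $W_\infty(\lambda^\pm,N\mathcal L)\le C\epsilon(\log N)^{3/4}$ w.h.p. [LS, GS]. Hence the event
$$\Omega=\{W_\infty(\lambda^\pm,N\mathcal L)\le\epsilon\log N\}$$
holds w.h.p.

### Potentials and relays

Projection onto $Q$ is 1-Lipschitz, so we may assume that the relays lie in $Q$. For finite $Z\subset Q$, let $\mathcal E(Z)$ be the infimum of the cost over $\mu$ carried by $Z$. For $f\in C(Q)$ put
$$f^*(y)=\max_{x\in Q}\big(f(x)-|x-y|^2\big),\qquad J(f)=\int f\,d\lambda^+-\int f^*d\lambda^-.$$
If $\operatorname{Lip}f\le G$, the maximum is attained within distance $G$ of $y$, and
$$0\le f^*(y)-f(y)\le\tfrac14\big(\operatorname{Lip}f|_{B(y,G)}\big)^2. \tag{3.3}$$

**Definition 3.1.** A function $f$ is *$Z$-compatible* if $|f(z)-f(z')|\le|z-z'|^2$ for all $z,z'\in Z$.

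**Lemma 3.1.**

*(a) Let $T$ be a weighted graph with vertices in $Z$, and let $\sigma_T=a^+-a^-$ with $a^\pm\geq0$ carried by $Z$. Then*
$$\mathcal E(Z)\le W_2^2(\lambda^++a^-,\lambda^-+a^+)+\sum m_e|e|^2.$$

*(b) Let $f$ be $G$-Lipschitz and $Z$-compatible. Let $I$ be the set of $i$ for which some $z\in Z$ satisfies $|x_i-z|\le G$ and $f(x_i)\ne f(z)$. Then $\mathcal E(Z)\ge J(f)-\frac14G^2\,\#I$.*

*(c) On $\Omega$, let $G\ge\epsilon\log N$, and let $f_1,f_2$ be $G$-Lipschitz and equal outside $U$. Then $|J(f_1)-J(f_2)|\le CNG^2|U^{2G}|$.*

*Proof.* (a) Take $\mu=a^-+\sum m_e\delta_{\text{start of }e}=a^++\sum m_e\delta_{\text{end of }e}$.

(b) Assign the value $f(z)$ to a relay and $f^*(y_j)$ to a sink. Assign $f(x_i)$ to a source, lowered by $G^2/4$ if $i\in I$. Along every possible move the value drops by at most the squared length. For moves from a source to a relay, this uses $Gr\le r^2+G^2/4$, and $Gr\le r^2$ when $r\ge G$. Integrate against a transport plan. The terms involving $\mu$ cancel.

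(c) Write $J(f)=\int f\,d\lambda-\int(f^*-f)\,d\lambda^-$. The $W_\infty$ couplings give
$$\Big|\int(f_1-f_2)\,d(\lambda^\pm-N\mathcal L)\Big|\le2NG^2|U^G|.$$
The functions $f_i^*-f_i$ agree outside $U^G$, and $\lambda^-(U^G)\le N|U^{2G}|$. Now use (3.3). ∎

The next lemma makes a potential compatible by changing it on a small set. It holds for every position of the relays.

**Lemma 3.2.** *Let $\#Z\le n$ and $\eta>0$. Let $f,h$ be $G$-Lipschitz, with $h$ $Z$-compatible and $\|f-h\|_\infty\le\eta$. There is a $2G$-Lipschitz, $Z$-compatible $\tilde f$ with $\min f\le\tilde f\le f$, such that $U=\{\tilde f\ne f\}$ satisfies*
$$|U^{9G}|\le Cn(\eta+G^2).$$

*Proof.* Consider chains made of two kinds of steps. A *walk* joins any two points and costs $2G$ times its length. A *hop* joins two points of $Z$ and costs its squared length. Let $d$ be the least cost of a chain, and set
$$\tilde f(x)=\min_{x'}\big(f(x')+d(x,x')\big).$$
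Only the area bound needs proof.

Let $x\in U$, and take an optimal chain from $x$ to a minimizing $x'$, with distinct vertices. Let its walks have total length $\ell$, and let its hops have lengths $r_1,\dots,r_k\le2G$. Then
$$2G\ell+\sum r_i^2<f(x)-f(x')\le G\ell+\min\Big\{G\sum r_i,\ 2\eta+\sum r_i^2\Big\}.$$
Hence $\ell<kG/4$ and $\ell\le2\eta/G$. Put $k'=\min\{k,\lceil8\eta/G^2\rceil\}\ge1$, so that $\ell\le k'G/4$.

The starting points of the first $k'$ hops lie in $B(x,s)$, where $s=3Gk'\le C(\eta/G+G)$. So this ball contains at least $s/3G$ points of $Z$. By Vitali's lemma there are disjoint balls $B(p_i,s_i)$ of this kind with $U^{9G}\subset\bigcup \bar B(p_i,8s_i)$. Disjointness gives $\sum s_i\le3Gn$, and therefore $\sum s_i^2\le Cn(\eta+G^2)$. ∎

Call $f$ an *optimal potential* for $(\nu^+,\nu^-)$ if $W_2^2(\nu^+,\nu^-)=\int f\,d\nu^+-\int f^*d\nu^-$. We need a Lipschitz bound, in the spirit of the large-scale regularity of [GHO]. In the plane it follows from the classical rotation of Lewy and Minty, which linearizes the Monge–Ampère equation.

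**Lemma 3.3.** *If $W_\infty(\nu^\pm,\alpha\mathcal L)\le g\le1/2$ for some $\alpha>0$, there is an optimal potential with $\operatorname{Lip}f\le Cg\log(1/g)$.*

*Proof.* Assume $\alpha=1$. Choose an optimal $f$ with $f(x)=\min_y(f^*(y)+|x-y|^2)$. Extend $f$, $f^*$, the measures and an optimal plan $\gamma$ by reflection. The identity for $f$ persists on $\mathbb R^2$, since folding the plane onto $Q$ is 1-Lipschitz. Thus $\varphi=(|x|^2-f)/2$ is convex, and $\gamma$ is carried by the graph $\Gamma$ of $\partial\varphi$. Put
$$R=\max_\Gamma|x-y|=\tfrac12\operatorname{Lip}f\le\sqrt2.$$
We may assume $R\ge g$.

Each $p\in\mathbb R^2$ is the midpoint of exactly one pair $(p+V(p),p-V(p))\in\Gamma$. Indeed $p+V(p)$ is the proximal map of $\varphi$ evaluated at $2p$. Hence $V$ is a 1-Lipschitz gradient field. It is periodic, has mean zero by symmetry, and satisfies $\max|V|=R/2$. In dimension two,
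$$\det(I+DV)-\det(I-DV)=2\operatorname{div}V. \tag{3.4}$$

Let $r\ge R/4$, and let $\zeta$ be Lipschitz and supported in $\bar B(p_0,2r)$. The inverse of $\mathrm{id}+V$ is $\partial\vartheta$, where $\vartheta=|x|^2/4+\varphi/2$. The area formula gives
$$\int\zeta\det(I+DV)=\int\zeta(\nabla\vartheta(x))\,dx.$$
Glue $\gamma$ to the $W_\infty$ coupling of its first marginal with Lebesgue measure. We obtain
$$\Big|\int\zeta\det(I+DV)-\int\zeta\big(\tfrac{x+y}2\big)d\gamma\Big|\le\operatorname{Lip}\zeta\int_{B(p_0,8r)}\operatorname{diam}\partial\vartheta(\bar B(x,g))\,dx.$$

The integrand is at most $Cg^{-1}\Delta\vartheta(B(x,3g))$. This follows from the interior gradient bound for convex functions by their $L^1$ norm, two applications of Poincaré's inequality, and $|D^2\vartheta|\le\Delta\vartheta$. Also $\Delta\vartheta(B(p_0,20r))\le Cr^2$, because $|\nabla\vartheta(x)-x|\le R$. So the right side is at most $Cgr^2\operatorname{Lip}\zeta$.

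The same argument applies to $\det(I-DV)$, using the Legendre transform of $\varphi$. By (3.4),
$$\Big|\int\nabla\zeta\cdot V\Big|\le Cgr^2\operatorname{Lip}\zeta. \tag{3.5}$$

Choose $p_0$ with $|V(p_0)|=R/2$, and let $V_r$ be the mean of $V$ on $B(p_0,r)$. By Newton's theorem, $V_r-V_{2r}=\int V\Delta\kappa$ for a radial $\kappa\in C^{1,1}$ supported in $\bar B(p_0,2r)$, with $|D^2\kappa|\le Cr^{-2}$. Since $V$ is a gradient, the $i$-th component of this integral is $\int\nabla\partial_i\kappa\cdot V$. Thus (3.5) gives
$$|V_r-V_{2r}|\le Cg\qquad(r\ge R/4).$$
We have $|V_{R/4}|\ge R/4$. By periodicity, $|V_r|\le R/8$ once $r$ exceeds an absolute constant. Summing over dyadic radii gives $R/8\le Cg\log(C/g)$. ∎

Call a pair $(\nu^+,\nu^-)$ *tame* if the hypothesis of Lemma 3.3 holds with $g=\epsilon\log^9N$. Given two tame pairs, use the optimal potential of each as a competitor for the other. With (3.3), and writing $\nu=\nu^+-\nu^-$, we get
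$$\big|W_2^2(\bar\nu^+,\bar\nu^-)-W_2^2(\nu^+,\nu^-)\big|\le\Lambda\epsilon\|\bar\nu-\nu\|_{KR}+\Lambda\epsilon^2|\bar\nu^--\nu^-|(Q). \tag{3.6}$$

**Remark 3.1.** On $\Omega$, the pair $(\lambda^++a^-,\lambda^-+a^+)$ is tame if $a^\pm\geq0$ have equal mass and each has one of the following forms:

1. $\epsilon a=(\alpha+\Delta v)\mathcal L$, with $\alpha$ constant, $v$ smooth and $\operatorname{Lip}v\le\log^8N$;
2. $\epsilon a(B(x,r))\le Cr$ for all $x$ and all $r\ge\epsilon$.

In the first case use the Dacorogna–Moser flow. The densities $\rho_t=N+(\alpha+t\Delta v)/\epsilon\ge N$ are transported by the velocity $-\nabla v/(\epsilon\rho_t)$, whose size is at most $\epsilon\operatorname{Lip}v$. In the second case mollify at scale $\epsilon$. The gradient bound $C/|x-y|$ for the Green function then gives the first case, with $\operatorname{Lip}v\le C\log N$.

### The response of the matching to added mass

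From now on $K$ is the largest power of two not exceeding $N^{1/1000}$, and
$$\phi_N=\sum_{k\ne0,\ k_1,k_2\le K}\Big(\epsilon\int\chi_k\,d\lambda\Big)\frac{\chi_k}{\pi^2|k|^2}.$$
Write $\phi_{(j)}=(P_{2^j}-P_{\lfloor2^{j-1}\rfloor})\phi$ for $j\geq0$. By (3.1),
$$\|\phi_{(j)}\|_\infty\le C(j+1)^22^{-j}\operatorname{Lip}\phi_{(j)}. \tag{3.7}$$
Hence the mean-zero functions with
$$\|\phi\|_{\mathbb X}:=\sum_j(j+1)^{-3}\operatorname{Lip}\phi_{(j)}<\infty$$
form a Banach space $\mathbb X\subset C(Q)$, in which cosine polynomials are dense.

**Lemma 3.4.** *$\phi_N\to\Phi$ in law in $\mathbb X$, and $\operatorname{Lip}\phi_N\le\log^4N$ w.h.p.*

*Proof.* For $2^j\le K$, a partial derivative of $(\phi_N)_{(j)}$ at a given point has the form $\epsilon\int\kappa\,d\lambda$, with $\|\kappa\|_2\le C$ and $\|\kappa\|_\infty\le C2^j$. Applying (3.2) on a grid of $C4^j$ points gives $\mathbb E\operatorname{Lip}(\phi_N)_{(j)}\le C(j+1)$. The same bound holds for $\Phi$.

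This proves the second claim. It also shows that the tails of the series defining $\|\phi_N\|_{\mathbb X}$ are uniformly small in mean. The central limit theorem for finitely many coefficients gives the first claim. ∎

Let $\mathcal P$ be the set of mean-zero $\psi=P_K\psi$ with $\operatorname{Lip}\psi\le\log^8N$. For such $\psi$ we have $\|D^j\psi\|_\infty\le\Lambda K^{j-1}$ for $j=1,2,3$. Define
$$F_\psi=W_2^2\big(\lambda^++\epsilon^{-1}(K^2+\Delta\psi)\mathcal L,\ \lambda^-+\epsilon^{-1}K^2\mathcal L\big).$$
On $\Omega$ this pair is tame.

**Lemma 3.5.** *W.h.p., simultaneously for all $\psi\in\mathcal P$,*
$$\Big|F_\psi-\mathcal E_0+2\int\nabla\phi_N\cdot\nabla\psi-\|\nabla\psi\|_2^2\Big|\le K^{-10}. \tag{3.8}$$

*Proof.* We compare adding mass with displacing the sources.

*Step 1: displacement.* The map $S=\mathrm{id}-\epsilon\nabla\psi$ is a diffeomorphism of $Q$. Put $H_\psi=W_2^2(S_\#\lambda^+,\lambda^-)$. On $\Omega$ this pair is tame, and $\mathcal E_0,H_\psi\le\Lambda$. Taylor's formula gives
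$$|Sx-y|^2=(1+O(\Lambda K\epsilon))|x-y|^2-2\epsilon(\psi(x)-\psi(y))+\epsilon^2|\nabla\psi(x)|^2.$$
When summed over a matching, the last two terms do not depend on the matching. Since $\epsilon\int\psi\,d\lambda=\int\nabla\phi_N\cdot\nabla\psi$, on $\Omega$ we have
$$H_\psi=\mathcal E_0-2\int\nabla\phi_N\cdot\nabla\psi+\|\nabla\psi\|_2^2+O(\Lambda K\epsilon). \tag{3.9}$$

*Step 2: concentration.* Divide $Q$ into cells of side $K^{-14}$. Let $\mathcal C$ be the $\sigma$-field generated by the sinks and by the cell of each source. The rest of the proof is conditional on $\mathcal C$. We may assume $\mathbb P(\Omega\mid\mathcal C)\ge9/10$, as this holds w.h.p.

Both $\sqrt{F_\psi}$ and $\sqrt{H_\psi}$ are 2-Lipschitz functions of $(x_1,\dots,x_N)\in\mathbb R^{2N}$. The conditional law of this vector is a $K^{-14}$-Lipschitz image of a standard Gaussian. By Gaussian concentration, each function is within $K^{-12}$ of its conditional mean, except with probability $2e^{-K^4/8}$.

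*Step 3: comparison of the means.* The uniform law on a cell and its image under $S$ are at total variation distance at most $p=\Lambda K^{14}\epsilon$. So, independently for each $i$, we can choose $x_i'$ uniform in the cell of $x_i$ with $\mathbb P(x_i'\ne Sx_i)\le p$. Put
$$\nu=\sum_i(\delta_{x_i'}-\delta_{Sx_i})+\epsilon^{-1}\Delta\psi\,\mathcal L.$$
Its conditional mean is $\bar\nu=\rho\mathcal L-S_\#(\rho\mathcal L)+\epsilon^{-1}\Delta\psi\,\mathcal L$, where $\rho$ is the cellwise density of sources.

The cell counts are those of a configuration in $\Omega$, so $|\rho-N|\le\Lambda K^{14}/\epsilon$. Replacing $\rho$ by $N$ therefore changes $\bar\nu$ by at most $\Lambda K^{14}$ in the $KR$ norm. The density of $S_\#\mathcal L$ is $1+\epsilon\Delta\psi+O(\Lambda K^2\epsilon^2)$. Hence $\|\bar\nu\|_{KR}\le\Lambda K^{14}$.

The mean total variation of $\nu-\bar\nu$ is at most $4Np$. For a partition into $q^2$ equal squares $A$, we have $\sum_A\operatorname{Var}\nu(A)\le2Np$. Approximate test functions by constants on these squares, and take $q=\lceil(Np)^{1/4}\rceil$. This gives
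$$\mathbb E\|\nu-\bar\nu\|_{KR}\le C\big(Np/q+q\sqrt{Np}\big)\le C(Np)^{3/4}.$$
By Markov's inequality and (3.6), with probability at least $1/2$ both configurations lie in $\Omega$ and
$$|F_\psi(x')-H_\psi(x)|\le\Lambda K^{14}\epsilon^{1/4}\le K^{-24}.$$
Now $x'$ has the same conditional law as $x$. So the two conditional means in Step 2 differ by at most $3K^{-12}$. Consequently, for the original configuration,
$$\mathbb P\big(|\sqrt{F_\psi}-\sqrt{H_\psi}|>5K^{-12}\ \big|\ \mathcal C\big)\le4e^{-K^4/8}.$$

*Step 4: uniformity.* In the Lipschitz norm, $\mathcal P$ has an $N^{-1}$-net with at most $\exp(CK^2\log N)$ elements. A union bound and (3.9) give (3.8) on this net w.h.p., with error $K^{-11}$. On $\Omega$, all terms of (3.8) are $\Lambda$-Lipschitz in $\psi$ for this norm, by (3.6) and $\|\epsilon\lambda\|_{KR}\le\Lambda$. This proves the lemma. ∎

We can now bound the saving by a deterministic functional of $\phi_N$. Let
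$$D_N(\phi)=\sup_{\#Z\le n}\ \min\big\{\|\nabla(\phi-u)\|_2^2:\ \operatorname{Lip}u\le\log^4N,\ 2\epsilon u\text{ is }Z\text{-compatible}\big\}.$$
This functional is nonnegative and convex.

**Corollary 3.1.** *If $n=O(\sqrt N)$, then $\mathcal E_0-\mathcal E_n\le D_N(\phi_N)+o(1)$ w.h.p.*

*Proof.* Work on $\Omega$ and on the events of Lemmas 3.4 and 3.5. Given $Z$, let $u$ be a mean-zero minimizer in the definition of $D_N(\phi_N)$. By (3.1), $\psi=\phi_N-P_Ku$ lies in $\frac12\mathcal P$.

Let $f$ be a mean-zero optimal potential for $F_\psi$ with $\operatorname{Lip}f\le\Lambda\epsilon$, and set $w=f/\epsilon-2P_Ku$. If $\psi+\zeta\in\mathcal P$, duality gives $F_{\psi+\zeta}\ge F_\psi+\epsilon^{-1}\int f\Delta\zeta$. By (3.8),
$$-\int\nabla w\cdot\nabla\zeta\le\|\nabla\zeta\|_2^2+2K^{-10}.$$
If $P_Kw\neq0$, take for $\zeta$ the negative multiple of $P_Kw$ with $\|\nabla\zeta\|_2=K^{-5}$. This gives $\|\nabla P_Kw\|_2\le3K^{-5}$. With (3.1) we conclude that
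$$\|f-2\epsilon u\|_\infty\le\Lambda\epsilon/K.$$
Since $f^*\ge f$, we also have
$$J(f)\ge F_\psi+\epsilon^{-1}\int\nabla f\cdot\nabla\psi=\mathcal E_0-\|\nabla\psi\|_2^2+o(1)\ge\mathcal E_0-D_N(\phi_N)-o(1).$$

Apply Lemma 3.2 with $h=2\epsilon u$, $G=\Lambda\epsilon$ and $\eta=\Lambda\epsilon/K$. Parts (b) and (c) of Lemma 3.1, with $\#I\le CnNG^2$, give
$$\mathcal E(Z)\ge J(f)-\Lambda n(\epsilon/K+\epsilon^2).$$
All errors tend to zero uniformly in $Z$. ∎

### The limit of $D_N$

In Lemmas 3.6 and 3.8 we assume $n\epsilon\to c\in(0,\infty)$. We first distribute relays on a leaky network by the square-root rule of [W].

**Lemma 3.6.** *Let $T$ be a leaky network and $\eta>0$. For large $N$ there is a weighted graph $T_N$ in $Q$ with at most $n$ vertices such that*
$$\|\sigma_{T_N}-\sigma_T\|_{KR}\le C\epsilon,\qquad|\sigma_{T_N}|(B(x,r))\le Cr\quad(r\ge\epsilon),$$
$$\epsilon^{-1}\sum_{e\in T_N}m_e|e|^2\le\mathcal M(T)^2/c+\eta.$$
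*Here $C$ depends on $T$, $\eta$ and $c$.*

*Proof.* For small $\kappa>0$, let $\theta_e=\beta(m_e+\kappa)^{1/2}$, with $\beta$ chosen so that $\sum\int_e\theta_e=c-\kappa$. Cut $e$ into $\lceil\epsilon^{-1}\int_e\theta_e\rceil$ pieces carrying equal integrals of $\theta_e$. Give each piece the mean of $m_e$ on it.

The pieces have length $(1+o(1))\epsilon/\theta_e$, and the weights have changed by $O(\epsilon)$. Every atom of $\sigma_{T_N}$ is $O(\epsilon)$. At the original vertices this holds because $\sigma_T$ has no atoms. The first two bounds follow. The quantity in the third tends to
$$\sum_e\int_e\frac{m_e}{\theta_e}\le\frac1{c-\kappa}\Big(\sum_e\int_e(m_e+\kappa)^{1/2}\Big)^2.$$
Choose $\kappa$ small enough. ∎

Limits of graphs will be rectifiable currents of finite mass, that is, vector measures $T=m\tau\,\mathcal H^1|_\Sigma$ with $\Sigma$ countably rectifiable, $\tau$ a unit tangent and $m\in L^1$. For these put $\sigma_T=\operatorname{div}T$ and $\mathcal M(T)=\int_\Sigma|m|^{1/2}d\mathcal H^1$. We use two known facts.

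* Currents supported in $Q$, with bounded mass and bounded boundary mass, are precompact in the flat norm [F, 4.2.17].
* If weighted graphs $T_N$ with bounded $\mathcal M(T_N)$ converge in the flat norm to a current $T$ of finite mass, then $T$ is rectifiable and $\mathcal M(T)\le\liminf\mathcal M(T_N)$ [CDMS, Proposition 2.7].

Such currents do no better in (2.1) than leaky networks. We prove this with a random grid, as in the deformation theorem of Federer and Fleming.

**Lemma 3.7.** *Let $T$ be a rectifiable current of finite mass in $Q$, with $\mathcal M(T)$ and $\|\sigma_T\|_{-1}$ finite. For every cosine polynomial $\phi$,*
$$2\langle\sigma_T,\phi\rangle-\|\sigma_T\|_{-1}^2-\mathcal M(T)^2/c\le\mathcal G_c(\phi).$$

*Proof.* In this proof fields are extended by zero. Write $\sigma=\sigma_T=\operatorname{div}j$ in $\mathbb R^2$, with $j\in L^2(Q)$ and $\|j\|_2=\|\sigma\|_{-1}$.

Fix $\eta>0$. Cover $\Sigma$, up to a null set, by countably many $C^1$ arcs in $Q^\eta$. Keep finitely many, and approximate the multiplicity on them in $L^1$ by step functions. This gives $T=T_0+U$ with $\mathcal M(U)\le\eta$, where $T_0$ consists of finitely many arcs with constant weights and total cost at most $\mathcal M(T)+\eta$. Their chords form a weighted graph with no greater cost and the same atomic divergence $\sigma_0$.

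Take a uniformly shifted grid of squares $C_p$ with centres $p$ and side $s\ll\eta$. For adjacent squares, let $j_{pp'}$ and $U_{pp'}$ be the fluxes through the common side. The second is the signed sum of the multiplicities at the crossing points. Convolving $\operatorname{div}j=\sigma_0+\operatorname{div}U$ with the indicator of a square shows that, almost surely,
$$\sigma_p:=\sum_{p'}j_{pp'}=\sigma_0(C_p)+\sum_{p'}U_{pp'}.$$
Fubini's theorem and the area formula give
$$\mathbb E\sum j_{pp'}^2\le C\|j\|_2^2,\qquad\mathbb E\sum s|U_{pp'}|^{1/2}\le C\mathcal M(U). \tag{3.10}$$

Let $\omega_p$ be the uniform probability measure on the segment from $p$ to $p+(s/4,0)$, and put $\sigma^s=\sum\sigma_p\omega_p$. We take $\|\cdot\|_{-1}$ on the larger square $Q'=[-2\eta,1+2\eta]^2$, where still $\|\sigma\|_{-1}\le\|j\|_2$.

Each $\omega_p-\omega_{p'}$ is the divergence of a field on $C_p\cup C_{p'}$ whose $L^2$ norm does not depend on $s$. So (3.10) gives $\mathbb E\|\sigma^s\|_{-1}^2\le C\|j\|_2^2$. For smooth compactly supported $j$, the trace and Poincaré inequalities in each square give $\|\sigma^s-\sigma\|_{-1}=O(s)$. By linearity and density, $\mathbb E\|\sigma^s-\sigma\|_{-1}^2\to0$ as $s\to0$, for every $j$.

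Each $\omega_p-\omega_{p'}$, and each $\omega_p-\delta_x$ with $x\in C_p$, is the divergence of at most three segments with affine weights and cost $O(s)$. Add these to the chords, with the coefficients $U_{pp'}$ and $\sigma_0(\{x\})$. We obtain a leaky network in $Q'$ with divergence $\sigma^s$. By (3.10), with probability at least $1/2$ its cost is at most $\mathcal M(T)+C\eta+O(s)$.

Finally map $Q'$ onto $Q$ by a homothety. This preserves $\|\cdot\|_{-1}$, lowers $\mathcal M$, and changes the pairing with $\phi$ by $O(\eta)\|\sigma^s\|_{-1}$. Let $s\to0$, and then $\eta\to0$. ∎

**Lemma 3.8.** *$D_N(\phi)\to\mathcal G_c(\phi)$ for every cosine polynomial $\phi$.*

*Proof.* Given a leaky network $T$, let $Z$ be the vertex set from Lemma 3.6. Every $u$ admissible for this $Z$ satisfies $2\int u\,d\sigma_T\le\mathcal M(T)^2/c+\eta+o(1)$. Moreover
$$\|\nabla(\phi-u)\|_2^2\ge2\int(\phi-u)\,d\sigma_T-\|\sigma_T\|_{-1}^2.$$
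Hence $\liminf D_N(\phi)\ge\mathcal G_c(\phi)$.

For the converse, pass to a subsequence realizing the upper limit, and take sets $Z=Z_N$ which realize $D_N(\phi)$ up to $o(1)$.

*Step 1: relaxing very short hops.* Fix $\kappa>0$ and put
$$b(z,z')=\max\{|z-z'|^2/\epsilon,\ \kappa|z-z'|\}.$$
Let $\mathcal K$ be the set of mean-zero $u$ with $\operatorname{Lip}u\le\log^4N$ and $2|u(z)-u(z')|\le b(z,z')$ on $Z$. Let $D'_N$ be the minimum of $\|\nabla(\phi-u)\|_2^2$ over $\mathcal K$. We claim that
$$D_N(\phi)\le D_N'+C\kappa^2+o(1). \tag{3.11}$$

Let $u$ attain $D'_N$. Take a spanning forest of the graph on $Z$ formed by the pairs with $|z-z'|\le\kappa\epsilon$. Let $A\subset\mathbb R$ be the union, over its edges, of the intervals between $u(z)$ and $u(z')$. Its length is at most $n\kappa^2\epsilon$.

Put $\beta(t)=\int_0^t1_{\mathbb R\setminus A}$. Then $\beta\circ u$ is constant on the vertices of each tree, so $2\epsilon\,\beta\circ u$ is $Z$-compatible. Also $|\nabla(\beta\circ u)|\le|\nabla u|$ and $|\beta\circ u-u|\le C\kappa^2$. The claim follows from
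$$\|\nabla(\phi-u)\|_2^2=\|\nabla\phi\|_2^2+2\int u\Delta\phi+\|\nabla u\|_2^2.$$

*Step 2: duality.* The set $\mathcal K$ is convex and compact in $C(Q)$. The minimax theorem gives
$$D_N'=\sup_\rho\Big\{2\int\phi\rho-\|\rho\|_{-1}^2-\max_{u\in\mathcal K}2\int u\rho\Big\},$$
where $\rho$ runs over mean-zero cosine polynomials.

By Kantorovich duality, the inner maximum is the cost of transporting $\rho^+$ to $\rho^-$ along chains whose hops cost $b$ and whose walks cost $2\log^4N$ per unit length. The hops form a weighted graph on $Z$. Thus there are $\rho_N$ and graphs $T_N$, with $\sigma_N=\sigma_{T_N}$ and $B_N=\sum m_eb(e)$, such that
$$0\le D_N'\le2\int\phi\rho_N-\|\rho_N\|_{-1}^2-B_N-2\log^4N\,\|\rho_N-\sigma_N\|_{KR}+o(1). \tag{3.12}$$

We may replace $T_N$ by a basic solution of the linear program which minimizes $B_N$ for the given divergence. Then $T_N$ has at most $n$ edges. As in [W], the Cauchy–Schwarz inequality gives
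$$\mathcal M(T_N)^2\le n\sum m_e|e|^2\le n\epsilon B_N. \tag{3.13}$$

By (3.12), $\|\rho_N\|_{-1}$ and $B_N$ are bounded, and $\|\rho_N-\sigma_N\|_{KR}\to0$. The mass of $T_N$ is at most $B_N/\kappa$. Along a subsequence, $\rho_N$ converges weakly for $\|\cdot\|_{-1}$ to some $\sigma$.

*Step 3: compactness.* Let $v$ be 1-Lipschitz with $\|v\|_\infty\le\eta$, and put $R=\eta^{-1/3}$. Apply Lemma 3.2 to $\epsilon Rv$ with $h=0$. We obtain a 2-Lipschitz $\tilde v$ such that $\epsilon R\tilde v$ is $Z$-compatible and $|\{\tilde v\ne v\}|\le CR\eta+o(1)$. Splitting $v=\tilde v+(v-\tilde v)$ gives, uniformly in $v$,
$$\Big|\int v\,d\sigma_N\Big|\le\frac{B_N}R+3\|\rho_N-\sigma_N\|_{KR}+3\|\rho_N\|_{-1}|\{\tilde v\ne v\}|^{1/2}\le C\eta^{1/3}+o(1).$$

For 1-Lipschitz $u$, apply this to $(u-P_qu)/(C\log^2q)$, with $\eta=1/q$. Each cosine coefficient of $\sigma_N$ converges, so
$$\limsup_{N,N'\to\infty}\|\sigma_N-\sigma_{N'}\|_{KR}\le Cq^{-1/3}\log^2q.$$
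As $q$ is arbitrary, $(\sigma_N)$ is a Cauchy sequence in the $KR$ norm.

For large fixed $N_0$ and $N\geq N_0$, we can therefore add to $T_N$ a graph of small mass so that the divergence becomes $\sigma_{N_0}$. The resulting currents are precompact in the flat norm. Hence $(T_N)$ is totally bounded, and a subsequence converges to a current $T$ of finite mass with $\sigma_T=\sigma$.

By [CDMS] and (3.13), $T$ is rectifiable and $\mathcal M(T)^2\le c\liminf B_N$. Now (3.12) and Lemma 3.7 give $\limsup D_N'\le\mathcal G_c(\phi)$. Let $\kappa\to0$ in (3.11). ∎

The last lemma allows us to pass from polynomials to the rough function $\Phi$.

**Lemma 3.9.** *For each $B>0$ there is $C_B$ such that, for large $N$, $D_N(\phi)\le C_B\,n\epsilon$ whenever $\phi=P_K\phi$ and $\|\phi\|_{\mathbb X}\le B$.*

*Proof.* By convexity, it suffices to treat a single block $\phi=\phi_{(j)}$ with $2^j\le K$ and $\operatorname{Lip}\phi\le B(j+1)^3$. Apply Lemma 3.2 to $f=2\epsilon\phi$ with $h=0$, and put $u=\tilde f/2\epsilon$. For large $N$ this $u$ is admissible. By (3.7) and $\epsilon\le2^{-j}$,
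$$\|\nabla(\phi-u)\|_2^2\le9B^2(j+1)^6|U|\le C_B\,n\epsilon\,(j+1)^{12}2^{-j}.\qquad∎$$

## 4. Proof of Theorems 2.1 and 2.2

### Proof of Theorem 2.1

We prove the upper bound in mean and the lower bound in probability. Since $\mathcal E_n\ge0$, together they imply convergence in $L^1$.

**Upper bound.** Divide $Q$ into dyadic cells of side $s=2^{-j_0}$. Put $\ell=s\sqrt N\ge1$ and $k=\lceil\ell\rceil$. Place $k+1$ equally spaced relays on the bottom side of each cell.

Suppose that a cell contains $a$ sources and $b$ sinks. Given $a+b$, the number $a$ is hypergeometric, so
$$\mathbb E\big[(a-b)^2\mid a+b\big]\le a+b. \tag{4.1}$$
Assume $a>b$. The opposite case is symmetric, and for $a=b$ we simply match within the cell. Set aside the $a-b$ lowest sources, and let $sH$ be the height of the highest of them above the bottom side. The variable $H$ has the law $\mathrm{Beta}(a-b,b+1)$, so
$$a\,\mathbb E[H^2\mid a,b]\le4\,\frac{(a-b)^2}{a+b}. \tag{4.2}$$

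Given $H$, the other $b$ sources are independent and uniform in the rectangle above that height. Stretching this rectangle onto the cell moves each of them by at most $sH$. By the triangle inequality for $W_2$, (4.1), (4.2), Theorem 1.2 and Jensen's inequality, matching them to the sinks costs on average at most
$$s^2\Big[\Big(\frac1{2\pi}+\eta\Big)\log(1+\ell^2)+C_\eta\Big]$$
for any $\eta>0$.

Send each source that was set aside to the nearest relay on the bottom side, and then along that side to the lower left corner. This costs at most $(a-b)s^2(H^2+2/k)$, whose mean is $O(s^2)$.

It remains to balance the corners, for which we use a dyadic tree as in [X]. For $1\le j\le j_0$, join the lower left corner of each dyadic square $S$ of side $2^{-j}$ to that of its parent by $k3^{j_0-j}$ equal hops. This chain carries the signed mass $\lambda(S)$, and $\mathbb E|\lambda(S)|\le\sqrt2\,\ell\,2^{j_0-j}$. So generation $j$ costs at most $C(2/3)^{j_0-j}$ on average.

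The total number of relays is at most $Ck4^{j_0}\le C_0N/\ell$, with $C_0\geq1$. Thus
$$\mathbb E\,\mathcal E_n\le\Big(\frac1{2\pi}+\eta\Big)\log(1+\ell^2)+C_\eta\qquad\text{if }n\ge C_0N/\ell.$$
If $C_0\sqrt N\le n\le N$, choose $j_0$ with $C_0N/n\le\ell<2C_0N/n$. If $n<C_0\sqrt N$, use $\mathcal E_n\le\mathcal E_0$ and Theorem 1.2. In both cases $\limsup\mathbb E\,\mathcal E_n/\log L\le1/\pi$.

**Lower bound.** We use the linearized potentials of [CLPS, AST], localized by Dirichlet conditions as in [AGT], and then apply Lemma 3.2. Divide $Q$ into cells of side $s=1/\lceil\sqrt N\log^7L/L\rceil$, and put
$$\ell=s\sqrt N\sim\frac L{\log^7L},\qquad G=\epsilon\log^2\ell,\qquad k_0=\frac\ell{\log^{10}\ell}.$$

On a cell $S$ let $w_k$, $k_1,k_2\ge1$, be the orthonormal sine basis, extended by zero. Its eigenvalues are $\nu_k=\pi^2|k|^2/s^2$. Define
$$b_k=\epsilon\int w_k\,d\lambda,\qquad f_S=2\epsilon\sum_{|k|\le k_0}\frac{b_kw_k}{\nu_k},\qquad A_S=\sum_{|k|\le k_0}\frac{b_k^2}{\nu_k}.$$
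Then
$$\int f_S\,d\lambda=2A_S,\qquad\frac N4\int|\nabla f_S|^2=A_S. \tag{4.3}$$

With $\bar w_k=\int w_k$, we have $\sum\bar w_k^2\le1$ and
$$\mathbb E\,b_kb_{k'}=2(\delta_{kk'}-\bar w_k\bar w_{k'}),\qquad\operatorname{Cov}(b_k^2,b_{k'}^2)=2(\mathbb E\,b_kb_{k'})^2+O(\ell^{-2}).$$
Therefore $\mathbb EA_S=s^2(\frac1\pi\log k_0+O(1))$ and $\operatorname{Var}A_S\le Cs^4$.

Fix $\eta>0$. Call $S$ *good* if the following hold:

1. $A_S\ge(\frac1\pi-\eta)s^2\log\ell$.
2. $\operatorname{Lip}f_S\le G$.
3. $|\lambda^\pm(S)-\ell^2|\le\ell\log\ell$, and each $\lambda^\pm|_S$ is within $W_\infty$ distance $G$ of the uniform measure on $S$ of the same mass.

A given cell is good w.h.p. Condition 1 follows from Chebyshev's inequality. Condition 3 follows from the same inequality and [LS, GS]. For condition 2, apply (3.2) with $t=3\log\ell$ on a grid of $Ck_0^2$ points. The kernels which represent $\nabla f_S/\epsilon$ satisfy $\|\kappa\|_2\le C\sqrt{\log\ell}$ and $\epsilon\|\kappa\|_\infty\le Ck_0/\ell$.

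Hence the proportion of good cells tends to one in probability. In a good cell we also have
$$|D^2f_S|\le Ck_0G/s=C\log^{-8}\ell. \tag{4.4}$$

Let $f=\sum_{S\text{ good}}f_S$. It is $G$-Lipschitz, and $|f|\le Gs$. Given any $Z$ with $\#Z\le n$, apply Lemma 3.2 with $h=0$ to twice the positive part and twice the negative part of $f$. Let $\tilde f$ be half the difference of the results. Then $\tilde f$ is $Z$-compatible and $4G$-Lipschitz, and $|\tilde f-f|\le|f|$. Since $G\le s$, the set $U=\{\tilde f\ne f\}$ satisfies $|U^{9G}|\le CnGs$.

Use the couplings of condition 3 in each good cell. The two uniform densities there differ by at most $2\ell\log\ell/s^2$, and $(\ell\log\ell/s^2)\,Gs\le NG^2$. Hence
$$\Big|\int(\tilde f-f)\,d\lambda\Big|\le CNG^2|U^G|\le CNG^2\,nGs.$$

Let $Y$ be the number of terminals within distance $5G$ of a cell boundary. The other terminals in bad cells contribute neither to $\int(\tilde f^*-\tilde f)\,d\lambda^-$ nor to the set $I$ of Lemma 3.1(b). The good cells contain at most $CNnGs$ terminals in $U^{4G}\cup Z^{4G}$. For the remaining sinks, use (3.3), (4.4) and condition 3. With (4.3) and Lemma 3.1(b), we obtain
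$$\mathcal E(Z)\ge\Big(1-\frac{\log\ell}\ell\Big)\sum_{S\text{ good}}A_S-CNG^2\big(nGs+\log^{-8}\ell\big)-CG^2Y.$$

The right side does not depend on $Z$. Its last two terms tend to zero in probability, because
$$NG^2=\log^4\ell,\qquad nGs\le\frac{\ell\log^2\ell}L\le C\log^{-5}\ell,\qquad G^2\,\mathbb EY\le\frac{C\log^6\ell}\ell.$$
Since $\log\ell\sim\log L$, we get $\mathcal E_n\ge(\frac1\pi-2\eta)\log L$ w.h.p. ∎

### Proof of Theorem 2.2

Let first $0<c<\infty$. The functional $\mathcal G_c$ is nonnegative, convex and lower semicontinuous on $\mathbb X$. By Lemmas 3.8 and 3.9 it is bounded on bounded sets of polynomials, and hence on all bounded sets. So it is finite and continuous.

By Lemma 3.9, the convex functions $D_N\circ P_K$ are eventually uniformly Lipschitz on each bounded set. By Lemma 3.8 they converge to $\mathcal G_c$, uniformly on compact subsets of $\mathbb X$. Lemma 3.4 and Corollary 3.1 now give, for every $\eta>0$,
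$$\mathcal E_0-\mathcal E_n\le\mathcal G_c(\phi_N)+\eta\quad\text{w.h.p.} \tag{4.5}$$

For the reverse inequality, fix a leaky network $T$ and take $T_N$ from Lemma 3.6. Let $a^+-a^-$ be the Jordan decomposition of $\sigma_{T_N}/\epsilon$. By Lemma 3.1(a),
$$\mathcal E_n\le W_2^2(\lambda^++a^-,\lambda^-+a^+)+\mathcal M(T)^2/c+\eta.$$
On $\Omega$ this pair is tame, by Remark 3.1.

Let $v$ have mean zero, with $-\Delta v$ equal to the mollification of $\sigma_T$ at scale $\epsilon$, and put $\psi=P_Kv$. As in Remark 3.1, $\operatorname{Lip}v\le C\log N$. Using (3.1) we find
$$\psi\in\mathcal P,\qquad\|\nabla\psi\|_2\le\|\sigma_T\|_{-1},\qquad\|\sigma_T+\Delta\psi\|_{KR}\le\Lambda/K.$$
By (3.6), the Wasserstein term above equals $F_\psi+o(1)$. Lemmas 3.4 and 3.5 then give, w.h.p.,
$$\mathcal E_0-\mathcal E_n\ge2\int\phi_N\,d\sigma_T-\|\sigma_T\|_{-1}^2-\mathcal M(T)^2/c-2\eta.$$

Since $\mathcal G_c$ is continuous, on any compact subset of $\mathbb X$ finitely many networks realize the supremum (2.1) up to $\eta$. Together with tightness and (4.5), this shows that
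$$\mathcal E_0-\mathcal E_n-\mathcal G_c(\phi_N)\to0\quad\text{in probability}.$$
Convergence in law follows from Lemma 3.4.

We next prove positivity. Almost surely $\Phi$ is not constant. By finely subdividing a segment with different values of $\Phi$ at its ends, we find $x,y$ with
$$2(\Phi(x)-\Phi(y))>|x-y|^2/c.$$
On the segment from $x$ to $y$, take a weight which rises linearly from $0$ to $t$ on a short initial piece, stays constant, and falls to $0$ on a short final piece. If these pieces are short enough, its value in (2.1) is at least $\delta t-Ct^2$ for some $\delta>0$. This is positive for small $t$.

If $n\epsilon\to0$, the saving tends to zero in probability by Corollary 3.1 and Lemmas 3.4 and 3.9.

Finally let $n\epsilon\to\infty$. The saving increases with $n$, so it suffices to show that $\sup_c\mathcal G_c(\Phi)=\infty$ almost surely. Take $\sigma=-\Delta P_q\Phi$, and form $\sigma^s=\sum\sigma(C_p)\omega_p$ as in Lemma 3.7, on a grid which partitions $Q$. These measures are divergences of leaky networks. As $s\to0$ they converge to $\sigma$, both weakly and in $\|\cdot\|_{-1}$. Hence
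$$\sup_c\mathcal G_c(\Phi)\ge\|\nabla P_q\Phi\|_2^2=\sum_{k\ne0,\ k_1,k_2\le q}\frac{2g_k^2}{\pi^2|k|^2}.$$
The right side tends to infinity almost surely as $q\to\infty$. ∎
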